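\documentclass[preprint,11pt,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ulp}{\underline{p}}
\newcommand{\olp}{\overline{p}}
\newcommand{\olr}{\overline{r}}
\newcommand{\olT}{\overline{T}}

\begin{document}
\begin{frontmatter}

\title{A Uniform Complexity Bound for Lower and Upper Hitting Probabilities of Imprecise Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

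\begin{abstract}
We consider imprecise Markov chains on $N$ states whose rows range over arbitrary compact convex credal sets. Sangalli, Reubsaet, Quaeghebeur and Krak proved that policy iteration converges to their lower and upper hitting probabilities, and bounded the number of iterations by the number of extreme points, which may be infinite. We give an algorithm whose complexity bound depends only on $N$ and the accuracy $\varepsilon$. It returns a conservative estimate of a lower or upper hitting probability $p$ with error at most $\varepsilon p(1-p)$, so the accuracy is relative for both $p$ and $1-p$. It uses $\mathcal{O}(N^2\log N+N\log(1/\varepsilon))$ evaluations of the upper transition operator, polynomially many arithmetic operations, and at most $N^4$ ratio queries. A ratio query minimises a quotient of two expectations over one credal set, up to a factor of two. These queries are unavoidable: every deterministic algorithm with such a uniform guarantee needs at least $N-2$ of them. For $2$-monotone credal sets, including probability intervals and belief functions, each can be replaced by $\mathcal{O}(\log N)$ ordinary evaluations.
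\end{abstract}

\end{frontmatter}

\section{Introduction}
The probability that a finite Markov chain ever visits a target set can be found by Gaussian elimination. The number of operations depends only on the number $N$ of states, however slowly the chain moves and however rare the event is.

When the transition probabilities are only partly known, one may assign a credal set of possible rows to each state. This gives an imprecise Markov chain (IMC)~\cite{decooman}, and the hitting probability is replaced by its lower and upper envelopes~\cite{krak}. We ask whether these envelopes can also be approximated in a number of steps that does not depend on the model.

Our starting point is the work of Sangalli et al.~\cite{sangalli}. Their main results, Propositions~4.1 and~4.3, show that alternately solving a linear system and selecting an extreme transition matrix yields inner approximations that converge to the envelopes. The number of iterations is at most the number of extreme matrices~\cite[Corollary~5.2]{sangalli}, and no rate is given when that number is infinite. Among their open problems are algorithms that cope with unfavourable credal sets and algorithms that give outer approximations.

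Related guarantees come from robust Markov decision processes (MDPs) and from optimisation. Puggelli et al.~\cite{puggelli} use convex programming when all rows of a credal set have the same support. Meggendorfer et al.~\cite{meggendorfer} give stopping criteria for that case and for polytopes. Heck et al.~\cite{heck} allow arbitrary compact sets, in a game where the rows are chosen by a minimiser, but their termination theorem does not bound the number of iterations. Cutting-plane methods~\cite{vaidya} and algorithms for sup-norm contractions~\cite{cly,fearnley,suilen} are polynomial in the logarithm of a condition number or of an effective horizon, and neither quantity is bounded over all IMCs. Explicitly described polytopes lead to a linear programme, for which strongly polynomial algorithms have recently been announced~\cite{splp}. These do not cover curved sets or sets given by an oracle; see Dadush et al.~\cite{dvz} for the role of condition numbers in the oracle model.

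We improve on the results of~\cite{sangalli} by (i) bounding the number of steps by a polynomial in $N$ and $\log(1/\varepsilon)$ alone, for all compact convex credal sets, and (ii) returning outer approximations with error at most $\varepsilon p(1-p)$, where $p$ is the true value. In particular, the values zero and one are recognised exactly, even when no transition matrix attains them. Besides the linear optimisation used in~\cite{sangalli}, we need a rough estimate of a quotient of expectations over a single credal set. We also show (iii) that no uniform bound is possible without this additional operation, and that it reduces to linear optimisation for many common models. Throughout, we count queries and operations on real numbers, not bit operations.

The main new step is to compute a pseudometric on the states whose Lipschitz ball has roughly the shape of the set of superharmonic functions. Rounding a convex body before optimising over it is a classical idea~\cite{gls}. Our rounding procedure grows sets greedily, as in Dijkstra's algorithm and its generalisations~\cite{knuth}, and its analysis is an induction of Bellman--Ford type. The aim of relative accuracy is suggested by the entrywise perturbation theory of precise chains~\cite{ocinneide}.

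Section~\ref{sec:prelim} fixes the notation and the computational model. Section~\ref{sec:char} expresses both envelopes through one convex programme. Section~\ref{sec:comp} states and proves the main theorem. Section~\ref{sec:pract} explains how to answer ratio queries and why they are needed, and Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}
We recall the facts about IMCs that we use, describe how an algorithm may access the credal sets, and state a result from convex optimisation.

\subsection{Imprecise Markov Chains}
Let $\X$ be a set of $N\ge2$ states and $A\subseteq\X$ a nonempty target. Each state $y$ has a nonempty compact convex set $\T_y$ of probability mass functions on $\X$, called \emph{rows}. The set of transition matrices is $\T=\prod_y\T_y$. For a row $t$, we write $t\cdot f=\sum_zt(z)f(z)$ and $t(S)=t\cdot\one_S$. The upper transition operator is $[\olT f](y)=\max_{t\in\T_y}t\cdot f$.

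For $T\in\T$, let $p^T(x)$ be the probability that the chain with matrix $T$ started at $x$ ever visits $A$, and let $\C_T$ be the set where $p^T$ vanishes. From any state, this chain almost surely enters $A\cup\C_T$. The lower and upper hitting probabilities are
\[
\ulp(x)\coloneqq\inf_{T\in\T}p^T(x)\quad\text{and}\quad\olp(x)\coloneqq\sup_{T\in\T}p^T(x).
\]

\begin{prop}[{\cite[Theorem~18 and Corollary~19]{krak}}]\label{prop:krak}
The upper hitting probability satisfies $\olp=\one_A+\one_{A^c}\,\olT\olp$.
\end{prop}

\subsection{Access to the Credal Sets}
An \emph{evaluation} takes $f\in\R^\X$ and returns an extreme point $T$ of $\T$ with $Tf=\olT f$. Applied to $-f$, it evaluates the lower transition operator. Each iteration in~\cite{sangalli} uses one evaluation.

\begin{prop}[{\cite[Sections~3.1, 3.2 and~4.1]{sangalli}}]\label{prop:zero}
The set $\A_\T\coloneqq\bigcup_{T\in\T}\C_T$ can be found with at most $N$ evaluations. These also give, for every $y\in\A_\T$, an extreme row $t\in\T_y$ with $t(\A_\T)=1$.
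\end{prop}

Our second operation concerns one credal set at a time.

\begin{defn}
For a state $y$, a function $f\ge0$ and a set of states $S$, put
\[
\Gamma_y(f,S)\coloneqq\inf\left\{\frac{t\cdot f}{t(S)}\;\middle|\;t\in\T_y,\ t(S)>0\right\},
\]
where $\inf\emptyset=\infty$. A \emph{ratio query} returns any $\gamma\in[0,\infty]$ such that $\Gamma_y(f,S)/2\le\gamma\le\Gamma_y(f,S)$.
\end{defn}

\subsection{Cutting Planes}
By a \emph{cube of radius $r$} we mean a translate of $[-r,r]^d$.

\begin{prop}[\cite{vaidya}]\label{prop:cp}
Let $d\ge1$ and $R_0\ge2r>0$. There is a deterministic procedure that proposes $\mathcal{O}(d\log(dR_0/r))$ points of $\R^d$ in succession, using $d^{\mathcal{O}(1)}$ arithmetic operations per point, with the following property. If each point is answered by an open halfspace having that point on its boundary, then no cube of radius $r$ inside $[-R_0,R_0]^d$ lies in all these halfspaces.
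\end{prop}

This is Vaidya's method for finding a point in a convex set, stopped at its iteration bound. If such a cube existed, the answers would be valid separating halfspaces for it, and the method would have proposed one of its points.

\section{Characterisation by a Convex Programme}\label{sec:char}
We first bring the lower and the upper problem into a common form. We then show that the odds against reaching the goal are the value of a convex programme. From now on, the initial state $x_0$ is fixed.

\subsection{A Common Form for Both Envelopes}
Given a partition $\X=Y\cup G\cup B$, let $r^T(x)$ be the probability that the chain started at $x$ visits a state outside $Y$ and that the first such state belongs to $G$. Put $\olr\coloneqq\sup_{T\in\T}r^T$.

\begin{lemma}\label{lem:reduction}
If $G=A$ and $B=\emptyset$, then $\olp=\olr$. If $G=\A_\T$ and $B=A$, then $\ulp=1-\olr$. In the second case, $p^T=1-r^T$ for every $T$ that uses the rows of Proposition~\ref{prop:zero} on $\A_\T$.
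\end{lemma}
\begin{proof}
The first claim holds by definition. In the second case, almost every path that avoids $A$ enters $\C_T\subseteq G$, so $1-p^T\le r^T$. Equality holds if the chain cannot leave $G$. As $r^T$ does not depend on the rows at states of $G$, taking suprema gives the result.
\end{proof}

It therefore suffices to compute $\olr(x_0)$, and we may assume $x_0\in Y$. We merge $G$ into one state $\top$ and $B$ into one state $\bot$, by setting $t(\top)=t(G)$ and $t(\bot)=t(B)$. Evaluations and ratio queries for the merged model are those of the original model, applied to functions that are constant on $G$ and on $B$.

Draw an arc from $y\in Y$ to $z$ if $[\olT\one_{\{z\}}](y)>0$. This takes at most $N$ evaluations. If there is no path from $x_0$ to $\top$, then $\olr(x_0)=0$ and we are done. Otherwise we delete from $Y$ all states to which there is no path from $x_0$; the remaining rows give them no mass. Write
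\[
Z_+\coloneqq Y\cup\{\top\},\qquad Z\coloneqq Z_+\cup\{\bot\},\qquad n\coloneqq|Z_+|.
\]
Then $2\le n\le N$, and every state of $Z_+$ is reachable from $x_0$.

\subsection{The Odds as a Maximum}
We give $\top$ the credal set $\T_\top\coloneqq\{\one_{\{x_0\}}\}$, which has no effect on $\olr$. Let $\Q$ be the set of all $q\in\R^Z$ with $q(\bot)=0$ and
\begin{equation}\label{eq:Q}
q\ge0,\qquad q(x_0)\le1,\qquad t\cdot q\le q(y)\quad\text{for all }y\in Z_+,\ t\in\T_y.
\end{equation}
Define $\varphi(q)\coloneqq q(\top)-q(x_0)$. The inequality at $y=\top$ says that $\varphi\ge0$ on $\Q$.

\begin{lemma}\label{lem:odds}
It holds that $\varphi^*\coloneqq\sup_{q\in\Q}\varphi(q)=1/\olr(x_0)-1$. With $1/0=\infty$, this is true without any reachability assumption.
\end{lemma}
\begin{proof}
Let $q\in\Q$ and $T\in\T$. Along the chain stopped on leaving $Y$, the values of $q$ form a nonnegative supermartingale. Hence $q(x_0)\ge q(\top)r^T(x_0)$. If $\olr(x_0)>0$, this gives
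\[
\varphi(q)\le q(x_0)\bigl(1/\olr(x_0)-1\bigr)\le1/\olr(x_0)-1.
\]
For the converse, apply Proposition~\ref{prop:krak} with target $\{\top\}$ and with $\bot$ absorbing. It shows that $t\cdot\olr\le\olr(y)$ for $y\in Y$ and $t\in\T_y$. The same holds at $\top$, because $\olr(\top)=1$. If $\olr(x_0)>0$, then $\olr/\olr(x_0)$ belongs to $\Q$ and attains the bound. Otherwise all positive multiples of $\olr$ belong to $\Q$, and $\varphi^*=\infty$.
\end{proof}

An evaluation provides a separating halfspace for $\Q$. However, $\Q$ can be arbitrarily long in some directions and arbitrarily thin, or flat, in others. Proposition~\ref{prop:cp} gives a uniform bound only after these directions and their scales have been found.

\section{Computing Hitting Probabilities with a Uniform Bound}\label{sec:comp}
The following is our main result. All implied constants are absolute.

\begin{theorem}\label{thm:main}
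There is a deterministic algorithm that, for all nonempty compact convex credal sets $(\T_y)_{y\in\X}$, every target $A$, every state $x_0$ and every $\varepsilon\in(0,1]$, returns numbers $l$ and $u$ such that
\begin{equation}\label{eq:main}
\begin{aligned}
0&\le\ulp(x_0)-l\le\varepsilon\,\ulp(x_0)\bigl(1-\ulp(x_0)\bigr),\\
0&\le u-\olp(x_0)\le\varepsilon\,\olp(x_0)\bigl(1-\olp(x_0)\bigr).
\end{aligned}
\end{equation}
Each of the two numbers is obtained with at most $N^4$ ratio queries,
\[
\mathcal{O}\bigl(N^2\log N+N\log(1/\varepsilon)\bigr)
\]
evaluations, and $N^{\mathcal{O}(1)}\log(2/\varepsilon)$ arithmetic operations.

Moreover, let $p$ be $\ulp(x_0)$ or $\olp(x_0)$, and suppose $0<p<1$. After at most $N^3$ further evaluations, solving one explicit MDP with $\mathcal{O}(N^3+N\log(1/\varepsilon))$ actions gives an extreme point $T$ of $\T$ with $|p^T(x_0)-p|\le\varepsilon p(1-p)$.
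\end{theorem}

The algorithm has two stages. The first makes all the ratio queries and does not depend on $\varepsilon$. The second uses only evaluations. We describe and analyse them in turn, and then prove the theorem.

\subsection{First Stage: Finding the Scales}
We construct pseudometrics $D_0,\dots,D_n$ on $Z$, starting from $D_0=0$. In round $k=1,\dots,n$, we run the following search from every $x\in Z_+$.
\begin{enumerate}
\item Set $S=\{x\}$.
\item For each $y\in Z_+\setminus S$, let $\gamma_y$ be the answer to the ratio query for $\Gamma_y(D_{k-1}(y,\cdot),S)$. Let $\gamma_\bot=1$ if $x_0\in S$, and $\gamma_\bot=\infty$ otherwise.
\item Choose $y\in Z\setminus S$ with the smallest $\gamma_y$, and store the \emph{record} $(S,\gamma_y,y)$.
\item If $y=\bot$, stop. Otherwise add $y$ to $S$ and return to step~2.
\end{enumerate}
Every recorded number is finite. Indeed, either $x_0\in S$, or a path from $x_0$ to $S$ has an arc entering $S$ from a state of $Y\setminus S$. Summing over the records $(S,\gamma,y)$ of round $k$, with multiplicity, we set
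\begin{equation}\label{eq:D}
D_k(x,z)\coloneqq\sum\gamma\,\bigl|\one_S(x)-\one_S(z)\bigr|.
\end{equation}
Each round has at most $n^2$ records and makes at most $n^3$ ratio queries. Since step~3 takes a minimum, every record $(S,\gamma,y)$ of round $k$ satisfies
\begin{align}
\gamma\,t(S)&\le t\cdot D_{k-1}(w,\cdot)&&\text{for all }w\in Z_+\setminus S,\ t\in\T_w,\label{eq:rec1}\\
\gamma&\le1&&\text{if }x_0\in S.\label{eq:rec2}
\end{align}
Put $D\coloneqq D_n$, $\beta\coloneqq(2n^2)^{-n}$, $R\coloneqq(2n)^n$ and
\[
\LL\coloneqq\{f\in\R^Z\mid f(\bot)=0,\ |f(x)-f(z)|\le D(x,z)\text{ for all }x,z\in Z\}.
\]

\begin{prop}\label{prop:round}
There is a $c\in\Q$ such that $c+\beta\LL\subseteq\Q\subseteq R\LL$.
\end{prop}

We prove the two inclusions in separate lemmas. The algorithm never has to compute $c$.

\begin{lemma}\label{lem:inner}
There is a $c\in\R^Z$ such that $c+\beta\LL\subseteq\Q$.
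\end{lemma}
\begin{proof}
Let $\beta_k\coloneqq(2n^2)^{-k}$, $c_0\coloneqq0$ and $c_k\coloneqq c_{k-1}+\beta_kD_k(\cdot,\bot)$. We show by induction that
\begin{equation}\label{eq:slack}
c_k(w)-t\cdot c_k\ge\beta_k\,t\cdot D_k(w,\cdot)\quad\text{for all }w\in Z_+,\ t\in\T_w.
\end{equation}
For $k=0$ both sides vanish. Let $k\ge1$, and let all sums run over the records of round $k$. No recorded set contains $\bot$, so $D_k(\cdot,\bot)=\sum\gamma\one_S$. For fixed $S$ and $w$, the function $z\mapsto\one_S(w)-\one_S(z)$ does not change sign. Therefore
\[
t\cdot D_k(w,\cdot)=\sum\gamma\,\bigl|\one_S(w)-t(S)\bigr|.
\]
It follows that
\begin{align*}
&c_k(w)-t\cdot c_k-\beta_k\,t\cdot D_k(w,\cdot)\\
&\qquad=c_{k-1}(w)-t\cdot c_{k-1}-2\beta_k\sum_{S\not\ni w}\gamma\,t(S)\\
&\qquad\ge(\beta_{k-1}-2n^2\beta_k)\,t\cdot D_{k-1}(w,\cdot)=0,
\end{align*}
by the induction hypothesis and~\eqref{eq:rec1}. This proves~\eqref{eq:slack}.

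Now take $c\coloneqq c_n$, $f\in\LL$ and $q\coloneqq c+\beta f$. Clearly $q(\bot)=0$. Since $t\cdot f-f(w)\le t\cdot D(w,\cdot)$, inequality~\eqref{eq:slack} gives $t\cdot q\le q(w)$. Since $\beta|f|\le\beta D(\cdot,\bot)\le c$, we have $q\ge0$. Finally, \eqref{eq:rec2} implies $D_k(x_0,\bot)\le n^2$, whence
\[
q(x_0)\le n^2\Bigl(\beta_n+\sum_{k=1}^n\beta_k\Bigr)\le2n^2\beta_1=1.\qedhere
\]
\end{proof}

For the other inclusion we prove a little more: finitely many rows already enforce it, up to any prescribed error $\eta>0$. The infima in the ratio queries need not be attained, so we choose these rows backwards through the rounds, with decreasing tolerances.

Set $\eta_n\coloneqq\eta$, and suppose that $\eta_k>0$ is given. For each record $(S,\gamma,y)$ of round $k$ with $y\ne\bot$, choose an extreme row $t\in\T_y$ that maximises the expectation of $(2\gamma+\eta_k)\one_S-D_{k-1}(y,\cdot)$. We call $t$ the \emph{witness} of the record. Because $\Gamma_y(D_{k-1}(y,\cdot),S)\le2\gamma$, the maximum is positive, that is,
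\begin{equation}\label{eq:witness}
t\cdot D_{k-1}(y,\cdot)<(2\gamma+\eta_k)\,t(S).
\end{equation}
In particular $t(S)>0$. Let $\eta_{k-1}$ be $\eta_k$ times the smallest of these numbers $t(S)$ in round $k$, or $\eta_k$ if the round has no witness. In total there are at most $n^3$ witnesses.

\begin{lemma}\label{lem:outer}
Let $q\ge0$ satisfy $q(\bot)=0$, $q(x_0)\le1$, and $t\cdot q\le q(y)$ whenever $t$ is the witness of a record $(S,\gamma,y)$. Then
\[
|q(x)-q(z)|\le R\bigl(D(x,z)+\eta\bigr)\quad\text{for all }x,z\in Z.
\]
\end{lemma}
\begin{proof}
Let $0=v_0<v_1<\dots<v_m$ be the values of $q$, so that $m\le n$. Say that $z$ has \emph{level} $j$ if $q(z)=v_j$. We prove by induction on $k$ that all states $x,z$ of level at most $k$ satisfy
\begin{equation}\label{eq:ind}
|q(x)-q(z)|\le(2n)^k\bigl(D_k(x,z)+\eta_k\bigr).
\end{equation}
The case $k=n$ is the lemma, and for $k=0$ the left-hand side is zero.

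Let $k\ge1$, and let $x,z$ have level at most $k$ with $q(x)>q(z)$. Fix $j$ with $q(z)<v_j\le q(x)$ and put $U\coloneqq\{w\mid q(w)\ge v_j\}$. Then $x\in U$, whereas $z,\bot\notin U$. In the search from $x$ in round $k$, let $(S,\gamma,y)$ be the last record with $S\subseteq U$. We have $y\notin U$, since otherwise the next recorded set $S\cup\{y\}$ would also lie in $U$. Moreover, $x\in S$ and $z\notin S$, so $\gamma\le D_k(x,z)$ by~\eqref{eq:D}.

If $y=\bot$, then $\gamma=1$ and $x_0\in S\subseteq U$. Thus $v_j-v_{j-1}\le q(x_0)\le\gamma$.

If $y\ne\bot$, let $t$ be the witness of the record. The state $y$ has level at most $j-1\le k-1$, and so has every $w$ with $q(w)<q(y)$. Hence
\begin{align*}
(v_j-v_{j-1})\,t(S)&\le\sum_wt(w)\bigl(q(w)-q(y)\bigr)^+\\
&\le\sum_wt(w)\bigl(q(y)-q(w)\bigr)^+\\
&\le(2n)^{k-1}\bigl(t\cdot D_{k-1}(y,\cdot)+\eta_{k-1}\bigr)\\
&\le(2n)^{k-1}(2\gamma+2\eta_k)\,t(S).
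\end{align*}
The second inequality is $t\cdot q\le q(y)$, the third is the induction hypothesis, and the last uses~\eqref{eq:witness} and $\eta_{k-1}\le\eta_kt(S)$.

In both cases $v_j-v_{j-1}\le2(2n)^{k-1}(D_k(x,z)+\eta_k)$. Summing over the at most $n$ admissible indices $j$ gives~\eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Lemma~\ref{lem:inner} gives the first inclusion, and $c\in\Q$ because $0\in\LL$. Every $q\in\Q$ satisfies the hypotheses of Lemma~\ref{lem:outer} for every $\eta>0$. Letting $\eta\to0$ gives the second inclusion.
\end{proof}

\subsection{Second Stage: Optimising in Tree Coordinates}
If $D(x_0,\top)=0$, then $\varphi$ vanishes on $\Q$ by Proposition~\ref{prop:round}, and we return $\olr(x_0)=1$. Assume from now on that $D(x_0,\top)>0$.

Take a minimum spanning tree of the complete graph on $Z$ with edge lengths $D$, and root it at $\bot$. For a tree edge $e$, let $U_e$ be the set of states that $e$ separates from $\bot$. Let $\nabla_eq$ be the value of $q$ at the endpoint of $e$ in $U_e$ minus its value at the other endpoint. Every $q$ with $q(\bot)=0$ can be written as
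\begin{equation}\label{eq:tree}
q=\sum_e(\nabla_eq)\one_{U_e}.
\end{equation}
Let $E$ be the set of tree edges of positive length and $d\coloneqq|E|$. By the triangle inequality, the tree path from $x_0$ to $\top$ has an edge in $E$, so $1\le d\le n$. For $\xi\in\R^E$, define
\[
\Lambda\xi\coloneqq\sum_{e\in E}\xi_eD(e)\one_{U_e},
\]
and put $\rho\coloneqq\beta/n$.

\begin{lemma}\label{lem:cube}
We have $c=\Lambda\xi^c$ for some $\xi^c$ with $\|\xi^c\|_\infty\le R$. Moreover, $c+\Lambda\xi\in\Q$ whenever $\|\xi\|_\infty\le\rho$.
\end{lemma}
\begin{proof}
The first claim follows from $c\in R\LL$ and~\eqref{eq:tree}. In a minimum spanning tree, every edge on the path between $x$ and $z$ has length at most $D(x,z)$. Therefore $|[\Lambda\xi](x)-[\Lambda\xi](z)|\le n\|\xi\|_\infty D(x,z)$, and $\|\xi\|_\infty\le\rho$ implies $\Lambda\xi\in\beta\LL$.
\end{proof}

Write each constraint in~\eqref{eq:Q} as $\ell(q)\le b$, where $b\in\{0,1\}$ and $\ell(q)$ is $-q(z)$, $q(x_0)$ or $t\cdot q-q(y)$. In all cases $|\ell(q)|\le2\|q\|_\infty$. The constraint at $\top$ has $\ell=-\varphi$ and $b=0$.

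Set $\delta\coloneqq\varepsilon/2$. We run the procedure of Proposition~\ref{prop:cp} with $R_0=3R$ and $r=\delta\rho/2$. At a proposed point $\xi$, one evaluation suffices to decide whether $\Lambda\xi\in\Q$. If $\Lambda\xi\notin\Q$, we select a violated constraint $\ell\le b$. If $\Lambda\xi\in\Q$, we call $\xi$ \emph{feasible} and select $\ell=-\varphi$. In either case we answer with
\[
\{\zeta\in\R^E\mid\ell(\Lambda\zeta)<\ell(\Lambda\xi)\}.
\]
This is a halfspace because $\ell\circ\Lambda\ne0$. For a violated constraint, this follows from $\ell(\Lambda\xi)>b\ge0$. For $-\varphi$, it holds because the path from $x_0$ to $\top$ has an edge in $E$.

Let $\hat\varphi$ be the largest value of $\varphi(\Lambda\xi)$ at a feasible proposed point; the proof below shows that there is one. Our estimate of $\olr(x_0)$ is $\hat r\coloneqq1/(1+\hat\varphi)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
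The cases in which the algorithm stops early give the exact value, so consider a run that completes the second stage. For a linear functional $\ell$, let $|\ell|_\Lambda\coloneqq\max_{\|\xi\|_\infty\le1}\ell(\Lambda\xi)$. Let $\mu>0$ be the minimum of $|\varphi|_\Lambda$, of $|\ell|_\Lambda$ over all selected $\ell$, and of $D(e)$ over $e\in E$. Take witnesses for the tolerance
\[
\eta\coloneqq\frac{r\mu}{2nR}\le\mu.
\]
For $y\in Y$, let $\T'_y\subseteq\T_y$ be the convex hull of the witnesses at $y$, the rows at $y$ that appear in selected constraints, and one arbitrary extreme row. Define $\Q'\supseteq\Q$ by~\eqref{eq:Q} with these credal sets and with $\T_\top$ unchanged. Put $\varphi'\coloneqq\sup_{\Q'}\varphi$. We claim that
\begin{equation}\label{eq:sandwich}
\hat\varphi\le\varphi^*\le\varphi'\le\frac{\hat\varphi}{1-\delta}.
\end{equation}
Only the last inequality needs proof.

Let $q\in\Q'$ and set $\xi_e\coloneqq\nabla_eq/D(e)$ for $e\in E$. Lemma~\ref{lem:outer} and $\eta\le D(e)$ give $\|\xi\|_\infty\le2R$. By the same lemma, the edges of length zero contribute at most $nR\eta$ to~\eqref{eq:tree}, so $\|q-\Lambda\xi\|_\infty\le r\mu/2$. Consider the cube $C$ of radius $r$ centred at $(1-\delta)\xi+\delta\xi^c$. It lies in $[-3R,3R]^d$.

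Let $\ell\le b$ be a selected constraint or the constraint $-\varphi\le0$. Then $|\ell(q)-\ell(\Lambda\xi)|\le r\mu\le r|\ell|_\Lambda$, and Lemma~\ref{lem:cube} gives $\ell(c)+\rho|\ell|_\Lambda\le b$. Since $2r=\delta\rho$, every $\zeta\in C$ satisfies
\begin{equation}\label{eq:cube}
\ell(\Lambda\zeta)\le(1-\delta)\ell(q)+\delta\ell(c)+2r|\ell|_\Lambda\le(1-\delta)\ell(q)+\delta b.
\end{equation}
As $q\in\Q'$, the right-hand side is at most $b$. Hence $C$ lies in every halfspace returned at an infeasible point. By Proposition~\ref{prop:cp}, some $\zeta\in C$ lies outside the halfspace returned at a feasible point. In particular a feasible point exists, and $\varphi(\Lambda\zeta)\le\hat\varphi$. On the other hand, \eqref{eq:cube} with $\ell=-\varphi$ gives $\varphi(\Lambda\zeta)\ge(1-\delta)\varphi(q)$. This proves~\eqref{eq:sandwich}.

Both $s=\hat\varphi$ and $s=\varphi'$ therefore lie between $(1-\delta)\varphi^*$ and $\varphi^*/(1-\delta)$. By Lemma~\ref{lem:odds},
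\begin{equation}\label{eq:error}
\left|\frac1{1+s}-\olr(x_0)\right|\le\frac{\delta}{1-\delta}\,\frac{\varphi^*}{(1+\varphi^*)^2}\le\varepsilon\,\olr(x_0)\bigl(1-\olr(x_0)\bigr).
\end{equation}
Also $\hat r\ge\olr(x_0)$. Taking $u=\hat r$ and $l=1-\hat r$ in the two respective cases of Lemma~\ref{lem:reduction} gives~\eqref{eq:main}.

We now count operations. The reductions of Section~\ref{sec:char} use $\mathcal{O}(N)$ evaluations. The first stage uses at most $n^4$ ratio queries and $\mathcal{O}(n^5)$ arithmetic operations. In the second stage, $\log(dR_0/r)=\mathcal{O}(n\log n+\log(1/\varepsilon))$, so Proposition~\ref{prop:cp} gives the stated bounds. Up to here, the witnesses occur only in the analysis.

To obtain a matrix, we compute the witnesses, with at most $n^3$ evaluations. The rows that generate the sets $\T'_y$ are the actions of an MDP of the stated size. Its maximal probability of reaching $\top$ before $\bot$ is $1/(1+\varphi')$, by Lemma~\ref{lem:odds}. A finite reachability MDP has an optimal deterministic stationary policy~\cite[Section~10.6.1]{baier}, and such a policy selects an extreme row of $\T_y$ for each $y\in Y$. Complete it with extreme rows at the other states, using those of Proposition~\ref{prop:zero} on $\A_\T$ in the lower case. The last claim follows from Lemma~\ref{lem:reduction} and~\eqref{eq:error} with $s=\varphi'$.
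\end{proof}

\section{Practical Considerations and Lower Bounds}\label{sec:pract}
Theorem~\ref{thm:main} uses one operation that is absent from~\cite{sangalli}. In this section we show how to carry it out, and that a uniform bound is impossible without it.

\subsection{Answering Ratio Queries}
Fix $y$, $f$ and $S$, and let $h(\theta)\coloneqq[\olT(\theta\one_S-f)](y)$. The function $h$ is nondecreasing and, for $\theta\ge0$,
\begin{equation}\label{eq:test}
h(\theta)\le0\quad\Longleftrightarrow\quad\theta\le\Gamma_y(f,S).
\end{equation}
If $\T_y$ is an explicitly given ellipsoid in the simplex, then $h$ is an affine function plus the Euclidean norm of an affine function, and $\Gamma_y(f,S)$ is found by solving a linear and a quadratic inequality. If $\T_y$ is given by its vertices, it suffices to inspect them, since the infimum defining $\Gamma_y(f,S)$ can always be restricted to extreme rows.

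Call a credal set \emph{$2$-monotone} if it consists of all rows that dominate a $2$-monotone capacity. Its upper expectation is then a Choquet integral, which is additive on comonotone functions~\cite{schmeidler}. Examples are probability intervals~\cite{campos}, contamination models and belief functions. Such a set can have $N!$ vertices and exponentially many facets.

\begin{cor}\label{cor:plain}
The guarantee~\eqref{eq:main} can be achieved without ratio queries in the following cases.
\begin{enumerate}
\item If every $\T_y$ is $2$-monotone, then $\mathcal{O}(N^4\log N+N\log(1/\varepsilon))$ evaluations suffice.
\item If all positive entries of all extreme rows are at least a known $\sigma\in(0,1]$, then $\mathcal{O}\bigl(N^4(\log N+\log\log(4/\sigma))+N\log(1/\varepsilon)\bigr)$ evaluations suffice.
\end{enumerate}
\end{cor}
\begin{proof}
For the first claim, the order of the entries of $\theta\one_S-f$ changes only at the values $\theta=f(z)-f(z')$ with $z\in S$ and $z'\notin S$. These divide $[0,\infty)$ into at most $N^2$ intervals. On each of them $h$ is affine, by comonotone additivity and positive homogeneity. Binary search with~\eqref{eq:test} finds the last interval whose left endpoint satisfies $h\le0$. Two evaluations determine $h$ on that interval, and hence $\Gamma_y(f,S)$. A ratio query thus costs $\mathcal{O}(\log N)$ evaluations.

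For the second claim, put $K\coloneqq n^2/\sigma$. Suppose that the positive values of $D_{k-1}$ lie in $[K^{1-k},K^{k-1}]$, which is vacuous for $k=1$. Restricting to extreme rows shows that each ratio in round $k$ is $0$, is $\infty$, or lies in $[\sigma K^{1-k},K^{k-1}/\sigma]$. By~\eqref{eq:D}, the positive values of $D_k$ then lie in $[K^{-k},K^k]$. So all positive finite ratios lie in $[K^{-n},K^n]$. Each query, including the cases $0$ and $\infty$, is answered by binary search with~\eqref{eq:test} among $\mathcal{O}(n\log K)$ powers of two.
\end{proof}

Both statements use exactly the access to $\T$ that is assumed in~\cite{sangalli}, and neither bound involves the number of extreme points.

\subsection{Necessity of Ratio Queries}
A ratio query is itself a hitting problem with one imprecise row. Given $\T_y$, $f$ and $S$, choose $M>1+\max f$ and add to $\X$ a state $s$ and absorbing states $\top,\bot$. Give $s$ the credal set $\T_y$. Let each $z\in\X$ move to $\top$ with probability $\one_S(z)/M$, to $\bot$ with probability $f(z)/M$, and to $s$ otherwise. The upper probability of hitting $\top$ from $s$ is $1/(1+\Gamma_y(f,S))$. If $u$ satisfies~\eqref{eq:main} with $\varepsilon=1/4$, then $1/u-1$ is a valid answer to the ratio query. Thus any method that achieves~\eqref{eq:main} on these simple chains already answers ratio queries.

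We next show that a bounded number of evaluations cannot do so. An algorithm is required to be correct whichever extreme maximiser an evaluation returns.

\begin{prop}\label{prop:lower}
Fix $N\ge3$. Consider a deterministic algorithm that makes at most $L$ evaluations on every IMC with $N$ states, where $L$ is any finite number.
\begin{enumerate}
\item If it always returns $u$ with $\olp(x_0)\le u\le2\olp(x_0)$, then it makes at least $N-2$ ratio queries on some IMC.
\item If $N=4$ and it makes no ratio queries, then its estimate of $\olp(x_0)$ has absolute error greater than $1/4$ on some IMC.
\end{enumerate}
\end{prop}

The proof uses credal sets about which an evaluation reveals very little. Let $y,y^+,y^-$ be distinct states. Let $0\le\alpha_1<\dots<\alpha_m\le1$ satisfy $\alpha_{j+1}-\alpha_j\le4(\alpha_j-\alpha_{j-1})$ for $1<j<m$. For $1\le j,J\le m$, define
\begin{align*}
t_j&\coloneqq(1-8^{-j})\one_{\{y\}}+8^{-j}\bigl(\alpha_j\one_{\{y^+\}}+(1-\alpha_j)\one_{\{y^-\}}\bigr),\\
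\K_J&\coloneqq\operatorname{co}\{\one_{\{y\}},t_1,\dots,t_J\}.
\end{align*}
If $\T_y=\K_J$, the largest possible probability of leaving $y$ towards $y^+$ is $\alpha_J$.

\begin{lemma}\label{lem:three}
Given $f$, let $i$ be the first index with $t_i\cdot f>f(y)$, or $i=\infty$ if there is none. If $J<i$, then $\one_{\{y\}}$ maximises $t\cdot f$ over $\K_J$. Otherwise every extreme maximiser is $t_i$ or $t_{i+1}$.
\end{lemma}
\begin{proof}
The first claim is immediate. Write $t_j\cdot f-f(y)=8^{-j}(a+b\alpha_j)$, with $a$ and $b$ independent of $j$, and let $J\ge i$. If $b\le0$, then $i=1$ and $t_1$ is the only maximiser. If $b>0$ and $i<j<m$, then $a+b\alpha_j>b(\alpha_j-\alpha_{j-1})$, so $a+b\alpha_{j+1}<5(a+b\alpha_j)$. Hence $t_j\cdot f$ is strictly decreasing from $j=i+1$ onwards.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:three}, we can fix the returned row as a function of $f$ and $J$ so that, for each $f$, it takes at most three values as $J$ varies. In both constructions, $\top$ and $\bot$ are absorbing and $A=\{\top\}$.

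For the first claim, take $k=N-2$ states $y_1=x_0,\dots,y_k$ and put $y_{k+1}=\top$. Give $y_i$ the credal set $\K_{J_i}$ with $y^+=y_{i+1}$, $y^-=\bot$ and $\alpha_j=4^{j-m-1}$. Then $\olp(x_0)=\prod_i\alpha_{J_i}$, so the output determines $\sum_iJ_i$. Answer ratio queries exactly, and suppose that fewer than $k$ are made on each of the $m^k$ instances. On each instance, some state $y_i$ then receives none. The run can be reconstructed from $i$, the indices $J_{i'}$ for $i'\ne i$, and a ternary string of length $L$ that describes the rows returned at $y_i$. Its output then determines $J_i$. Hence $m^k\le k\,m^{k-1}3^L$, which fails for large $m$.

For the second claim, take states $x_0$ and $y$. Give $x_0$ the set $\K_J$, with $\top$ and $y$ in the roles of $y^+$ and $y^-$, and with $\alpha_j=4^{j-m-1}$. Give $y$ the set $\K_{J'}$, with $y^+=x_0$, $y^-=\bot$ and the sequence $1-4^{-j}$. Then
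\[
\olp(x_0)=\frac{\alpha_J}{\alpha_J+(1-\alpha_J)4^{-J'}}.
\]
This is at least $4/5$ if $J+J'>m+1$, and at most $1/4$ if $J+J'<m+1$. For $m>9^L$, two of the $m$ instances with $J+J'=m+1$ produce the same answers, say $(J_1,J_1')$ and $(J_2,J_2')$ with $J_1<J_2$. The row returned at a state depends only on the query and on the index of that state. So $(J_2,J_1')$ and $(J_1,J_2')$ also produce these answers. They receive the same output, although their values differ by at least $11/20$.
\end{proof}

\begin{ex}
Take the states $y,\top,\bot$ and $\T_y=\K_m$, with $y^+=\top$, $y^-=\bot$ and $\alpha_j=j/m$. The upper probability of hitting $\top$ from $y$ is one. Start the algorithm of~\cite[Proposition~4.3]{sangalli} from $t_1$. If its current row is $t_j$, its current value at $y$ is $\alpha_j$, and by Lemma~\ref{lem:three} its next row is $t_{j+1}$ or $t_{j+2}$. Its $k$th value is therefore at most $(2k-1)/m$, and its error exceeds $1/2$ for all $k\le m/4$. The algorithm of Theorem~\ref{thm:main} returns the exact value after a number of queries bounded independently of $m$.
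\end{ex}

\section{Conclusions and Future Work}\label{sec:concl}
Lower and upper hitting probabilities can be approximated conservatively, with relative accuracy, in a number of steps that depends only on the number of states and on the accuracy. All information about the scales of the model is obtained from at most $N^4$ rough ratio queries, each concerning one credal set. Some such queries are necessary in general, while for $2$-monotone models the transition operator alone suffices.

Several questions remain open.
\begin{itemize}
\item \textit{Number of ratio queries.} The worst-case number needed lies between $N-2$ and $N^4$, and we do not know its order.
\item \textit{Finite precision.} The first stage tolerates a factor of two in every answer, but our analysis of the second assumes exact evaluations. We have not carried out a rounding analysis or numerical experiments, and policy iteration may well remain faster on typical instances.
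\item \textit{Controlled chains.} When a decision maker acts against the choice of rows, the set of superharmonic functions need not be convex. Lemma~\ref{lem:inner} and the second stage would then both need a replacement.
\end{itemize}

\end{document}
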